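\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Ub}{\mathbf{R}}
\newcommand{\FL}{\mathcal{F}_L}
\newcommand{\EN}{\mathcal{E}_N}
\newcommand{\Diff}{\mathcal{D}}
\newcommand{\Tc}{\hat{\mathcal{T}}}
\newcommand{\Tmax}{\overline{T}}
\newcommand{\Nmax}{\overline{N}}
\newcommand{\kmax}{\overline{k}}
\newcommand{\yw}{y_{\mathrm{w}}}
\newcommand{\ym}{y_{\mathrm{m}}}
\newcommand{\ys}[1]{y_{\mathrm{s},#1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of optimality and robustness for a filtered exact first-order differentiator}
\author{Claude}
\date{Autonomous unpublished manuscript}
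\maketitle

\begin{abstract}
A signal whose second derivative is bounded by a known $L>0$ is to be differentiated in the presence of noise with unknown bound $N$. Aldana-L\'opez, Seeber, Haimovich, and G\'omez-Guti\'errez do this with an adaptive difference quotient followed by a sliding-mode filter of gain $\gamma>L$. By their main theorem, this differentiator is exact and robust from the beginning, has Lipschitz-continuous output once the filter is switched on, and reaches the optimal error bound $2\sqrt{2NL}$ in an explicit time if $N$ is below a threshold set by the window length. This paper proves that theorem in full from two elementary inequalities, quoting only the existence of Filippov solutions. One bound on the filter output replaces both the Lyapunov analysis and the continuous-dependence theorem of the original proof. The argument also gives an explicit robustness estimate, and it proves the sample-based version of the theorem without the additive sampling term in the convergence time.
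\end{abstract}

\section{Introduction}

Observers and output-feedback controllers often need the derivative of a signal that is only measured with noise. The setting considered here is deterministic: the second derivative of the signal is bounded by a known constant $L$, and the noise by an unknown constant $N$. Classical solutions include linear high-gain observers~\cite{vasiljevic2008} and the super-twisting differentiator~\cite{levant1998}. The latter is \emph{exact}, in that it recovers the derivative of a noise-free signal after a finite time, and \emph{robust}, in that small noise changes its output only slightly.

No causal exact differentiator can guarantee an error smaller than $2\sqrt{2NL}$~\cite{seeber2023}, and the super-twisting differentiator does not attain this value~\cite{seeber2023worst}. Seeber and Haimovich~\cite{seeber2023} attained it with a difference quotient whose step is adapted to an estimate of the noise amplitude. By a different construction, they have since obtained optimal differentiators of every order~\cite{seeber2026}. Both constructions are exact at all positive times, which rules out robustness from the initial time on \cite[Proposition~3.6]{seeber2026}.

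Aldana-L\'opez, Seeber, Haimovich, and G\'omez-Guti\'errez \cite{aldana2023,aldana2025} passed the output of the differentiator in \cite{seeber2023} through a first-order sliding-mode filter with gain $\gamma>L$. Their main result \cite[Theorem~1]{aldana2025} states that the cascade is robust from the beginning, has Lipschitz-continuous output apart from a possible jump when the filter starts, and keeps the optimal accuracy for noise below a tunable threshold. The proof builds on the main theorem and several lemmata of \cite{seeber2023}. It adds a separate transient estimate, a Lyapunov argument for convergence, and, for robustness, a theorem on continuous dependence of solutions of differential inclusions. We know of no other proof of this result.

This paper gives a proof that uses no result of \cite{seeber2023,aldana2023,aldana2025} and has two steps. The first bounds the error of the adaptive quotient by $LT+2N/T$ for \emph{every} step $T$ that fits in the window, which covers transient and steady state at once. The second shows that the filter output stays below the larger of two functions: the true derivative plus $2\sqrt{2NL}$, and a straight line of slope $-\gamma$. The convergence times follow by comparing these two functions. The same bound determines the noise-free output in closed form, so robustness needs no perturbation theory.

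The elementary estimates in the first step are due to Seeber and Haimovich~\cite{seeber2023} and are derived again here. Comparing a data-driven step with all longer ones is familiar from Lepskii's method~\cite{lepskii1991}. The second step uses the classical barrier technique for differential inequalities, see, e.g., \cite{walter1970}. Our contribution is to leave $T$ free and to choose one barrier from which accuracy, convergence time, and robustness all follow.

Section~\ref{sec:prel} sets up the problem and states the first inequality. Section~\ref{sec:cont} states the second inequality and the main theorem, and Section~\ref{sec:disc} treats sampled measurements. Section~\ref{sec:comp} compares the proof with the original one, and Section~\ref{sec:concl} concludes. The Appendix contains the proofs.

\textbf{Notation:} $\NN$ and $\NN_0$ are the positive and the nonnegative integers, $\lceil\cdot\rceil$ is the ceiling function, and a.e.\ stands for almost everywhere. A function is $c$-Lipschitz if it has Lipschitz constant at most $c$. For $M\ge0$, we write $\sat_M(x)=\min\{M,\max\{x,-M\}\}$.

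\section{Preliminaries}
\label{sec:prel}

The definitions in this section, and all algorithms studied in this paper, are those of \cite{seeber2023,aldana2025}.

\subsection{Performance measures}

Fix $L>0$. Let $\FL$ consist of the differentiable functions $f:\RR_{\ge0}\to\RR$ for which $\dot f$ is $L$-Lipschitz. For $\Ub=[R_0,R_1]\in\RR_{\ge0}^2$, let $\FL^\Ub$ be the subset with $|f(0)|\le R_0$ and $|\dot f(0)|\le R_1$. Let $\EN$ consist of all functions $\eta:\RR_{\ge0}\to[-N,N]$, measurable or not. The input set $\mathcal U$ is the union of the sets $\mathcal F_{L'}+\mathcal E_{N'}$ over all $L',N'\ge0$, so every input is bounded on bounded intervals. A differentiator $\Diff$ causally assigns to each $u\in\mathcal U$ a function $\Diff u:\RR_{\ge0}\to\RR$. Its worst-case error and its sensitivity to noise from time $t$ on are
\begin{align*}
M_N^{L,\Ub}(t)&=\sup\big|[\Diff(f+\eta)](t')-\dot f(t')\big|,\\
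Q_N^{L,\Ub}(t)&=\sup\big|[\Diff(f+\eta)](t')-[\Diff f](t')\big|,
\end{align*}
with suprema over $f\in\FL^\Ub$, $\eta\in\EN$, and $t'\ge t$.

\begin{definition}[Exactness]
$\Diff$ is exact in finite time if every $\Ub$ admits a $t>0$ with $M_0^{L,\Ub}(t)=0$. It is exact in fixed time if one $t$ serves for all $\Ub$.
\end{definition}

\begin{definition}[Robustness]
$\Diff$ is robust from the beginning if $Q_N^{L,\Ub}(0)\to0$ as $N\to0^+$, for every $\Ub$.
\end{definition}

\begin{definition}[Accuracy]
$\Diff$ has accuracy bound $C$ for noise bounds less than $\Nmax$, with convergence time function $\Tc$, if $\Tc(\Ub,N)\ge0$ is continuous in $N$ and
\[
M_N^{L,\Ub}\big(\Tc(\Ub,N)\big)\le C\sqrt{NL}
\]
for all $\Ub$ and all $N\in[0,\Nmax)$.
\end{definition}

The value $C=2\sqrt2$ is called optimal because no smaller one is possible \cite[Proposition~3.10]{seeber2023}.

\subsection{The adaptive difference quotient}

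Fix a window length $\Tmax\in\RR_{>0}\cup\{\infty\}$. At a given time $t>0$, which is suppressed in the notation, put $W=\min\{t,\Tmax\}$ and
\begin{subequations}
\label{eq:base}
\begin{align}
d_u(T)&=\frac{u(t)-u(t-T)}{T},\\
q_u(T,\sigma)&=u(t-\sigma)-u(t)+\sigma d_u(T),\\
\hat N&=\frac12\sup_{\substack{0<T\le W\\0\le\sigma\le T}}\Big(|q_u(T,\sigma)|-\frac{L\sigma(T-\sigma)}{2}\Big),\label{eq:Nhat}\\
\hat T&=\min\Big\{W,\,2\sqrt{\hat N/L}\Big\}.
\end{align}
Taking $\sigma=0$ shows that $\hat N\ge0$. The unfiltered estimate is given by $\yw(0)=0$ and, for $t>0$,
\begin{equation}
\label{eq:yw}
\yw(t)=\begin{cases}
d_u(\hat T)&\text{if }\hat T>0,\\
\lim_{T\to0^+}d_u(T)&\text{if }\hat T=0.
\end{cases}
\end{equation}
\end{subequations}
The first of the two inequalities is the following. It places no restriction on the size of $N$.

\begin{lemma}
\label{lem:quotient}
Let $t>0$, $f\in\FL$, and $N\ge0$, and suppose that $|u-f|\le N$ on $[0,t]$. Then $\yw(t)$ is well defined, and
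\begin{equation}
\label{eq:allT}
|\yw(t)-\dot f(t)|\le LT+\frac{2N}{T}\quad\text{for all }T\in(0,W].
\end{equation}
\end{lemma}

The right-hand side is smallest at the time scale
\begin{equation}
\label{eq:tau}
\tau=\sqrt{2N/L},\qquad\text{with}\qquad 2L\tau=2\sqrt{2NL}.
\end{equation}
This abbreviation is used throughout. We also put $\Nmax=L\Tmax^2/2$, so that $N<\Nmax$ means $\tau<\Tmax$.

\subsection{Problem statement}

The task is to derive, directly from the formulas defining the filtered differentiator, all assertions of \cite[Theorem~1]{aldana2025}: Lipschitz continuity of the output, exactness, optimal accuracy, and robustness from the beginning. The input class, the range of parameters, and the convergence times are to remain unchanged.

\section{Continuous-time analysis}
\label{sec:cont}

\subsection{Regularization}

Since $\yw$ need not be measurable, the filter is driven by the function $\ym$ defined by $\ym(0)=0$ and, for $t>0$,
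\begin{equation}
\label{eq:ym}
\ym(t)=\frac12\Big(\limsup_{\varepsilon\to0^+}\yw(t-\varepsilon)+\liminf_{\varepsilon\to0^+}\yw(t-\varepsilon)\Big).
\end{equation}
The next statement corresponds to \cite[Lemma~2]{aldana2023} and \cite[Proposition~1]{aldana2025}.

\begin{proposition}
\label{prop:reg}
For every $u\in\mathcal U$, the function $\ym$ is finite and Borel measurable, and Lemma~\ref{lem:quotient} holds with $\ym$ in place of $\yw$. In particular, if $u=f+\eta$ with $f\in\FL$, $\eta\in\EN$, and $N<\Nmax$, then
\begin{equation}
\label{eq:steady}
|\ym(t)-\dot f(t)|\le2L\tau\quad\text{for all }t>0\text{ with }t\ge\tau.
\end{equation}
\end{proposition}

\subsection{The filtered differentiator}
\label{sec:filter}

Given $\gamma>L$ and $t_0\ge0$, the output $y=\Diff u$ is zero on $[0,t_0)$. On $[t_0,\infty)$ it is the Filippov solution of
\begin{equation}
\label{eq:filter}
\dot y=-\gamma\sign\big(y-\ym(t)\big),\qquad y(t_0)=\ym(t_0).
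\end{equation}
This means that $y$ is locally absolutely continuous there and satisfies \eqref{eq:filter} a.e., with $\sign(0)$ read as the interval $[-1,1]$.

A differential equation whose right-hand side is bounded and measurable on $\RR^2$ has, for every initial value, a Filippov solution on $[t_0,\infty)$ \cite[\S7]{filippov1988}. This is the only result that the proofs quote. It applies to \eqref{eq:filter} by Proposition~\ref{prop:reg}, with $\ym$ extended by zero to negative times. The solution is unique, because monotonicity of $\sign$ gives $\frac{\mathrm d}{\mathrm dt}(y-z)^2\le0$ a.e.\ for any two solutions $y,z$.

The second inequality bounds this solution from $t_0$ on.

\begin{lemma}
\label{lem:barrier}
Let $f\in\FL$ and $\eta\in\EN$ with $N<\Nmax$, and let $y=\Diff(f+\eta)$. Put $s=\max\{t_0,\tau\}$ and
\begin{equation}
\label{eq:line}
r(t)=y(t_0)+\gamma(2s-t_0-t).
\end{equation}
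Then
\begin{equation}
\label{eq:barrier}
y(t)\le\max\big\{\dot f(t)+2L\tau,\ r(t)\big\}\quad\text{for all }t\ge t_0.
\end{equation}
\end{lemma}

The line $r$ is the path that the output would follow after time $s$ if it rose at full speed until $s$ and then fell at full speed. The two lemmata yield the main theorem.

\begin{theorem}[{\cite[Theorem~1]{aldana2025}}]
\label{thm:main}
Let $\gamma>L>0$, $t_0\ge0$, $\Tmax\in\RR_{>0}\cup\{\infty\}$, and $\Nmax=L\Tmax^2/2$. The differentiator $\Diff$ given by \eqref{eq:base}, \eqref{eq:ym}, and \eqref{eq:filter} has the following properties.
\begin{enumerate}[a)]
\item For every $u\in\mathcal U$, the output is Lipschitz continuous on each of $[0,t_0)$ and $[t_0,\infty)$.
\item For $t_0=0$, it is exact in finite time and has accuracy bound $2\sqrt2$ for noise bounds less than $\Nmax$, with
\begin{equation}
\label{eq:Tzero}
\Tc(\Ub,N)=2\sqrt{\frac{2N}{L}}+\frac{R_1}{\gamma-L}.
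\end{equation}
\item For $t_0>0$, it is exact in fixed time and has accuracy bound $2\sqrt2$ for noise bounds less than $\Nmax$, with
\begin{equation}
\label{eq:Tpos}
\Tc(\Ub,N)=\begin{cases}
t_0&\text{if }N\le\frac{Lt_0^2}{2},\\
2\sqrt{\frac{2N}{L}}+\frac{2N/t_0-\gamma t_0}{\gamma-L}&\text{otherwise}.
\end{cases}
\end{equation}
\item It is robust from the beginning.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof makes item d) quantitative. For all $\Ub$ and all $N<\Nmax$,
\begin{equation}
\label{eq:Qbound}
Q_N^{L,\Ub}(0)\le\begin{cases}
2\gamma\sqrt{2N/L}&\text{if }t_0=0,\\
2\sqrt{2NL}&\text{if }t_0>0,\ N\le\frac{Lt_0^2}{2}.
\end{cases}
\end{equation}
It also shows that $[\Diff f](t)=\sat_{\gamma t}(\dot f(t))$ for $t_0=0$ and $f\in\FL$.
\end{remark}

\section{Sample-based implementation}
\label{sec:disc}

Let $\Delta>0$ be the sampling time, let $k_0\in\NN_0$, and let $\kmax\in\NN\cup\{\infty\}$ with $\kmax\ge2$. Put $t_0=k_0\Delta$ and $\Tmax=\kmax\Delta$. At time $t=k\Delta$ with $k\ge1$, define $\hat N_k$ by \eqref{eq:Nhat} with $T$ and $\sigma$ restricted to multiples of $\Delta$, and set
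\begin{subequations}
\label{eq:sampled}
\begin{align}
\hat T_k&=\min\Big\{W,\ \Delta\max\Big\{1,\Big\lceil\tfrac{2}{\Delta}\sqrt{\hat N_k/L}\Big\rceil\Big\}\Big\},\\
\ys{k}&=d_u(\hat T_k),\qquad \ys{0}=0.
\end{align}
The output is $y_k=0$ for $k<k_0$, $y_{k_0}=\ys{k_0}$, and
\begin{equation}
\label{eq:recursion}
y_k=y_{k-1}+\sat_{\gamma\Delta}(\ys{k}-y_{k-1})\quad\text{for }k>k_0.
\end{equation}
\end{subequations}
This is the algorithm of \cite[Section~IV]{aldana2025}. The definition of $\hat N_k$ there omits the terms with $T=\Delta$ or $\sigma=0$. These terms vanish, as do those with $\sigma=T$, so the value is the same.

\begin{theorem}
\label{thm:sampled}
Let $\gamma>L>0$ and $0\le N<L\Delta^2(\kmax-1)^2/2$. For all $f\in\FL^\Ub$ and $\eta\in\EN$, the output of \eqref{eq:sampled} with input $f+\eta$ satisfies
\[
|y_k-\dot f(k\Delta)|\le2\sqrt{2NL}+\frac{L\Delta}{2}
\]
whenever $k\Delta\ge\Tc(\Ub,N)$. Here $\Tc$ is given by \eqref{eq:Tzero} if $k_0=0$, and by \eqref{eq:Tpos} with $t_0=k_0\Delta$ if $k_0>0$.
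\end{theorem}

\begin{remark}
This implies \cite[Theorem~2]{aldana2025}, in which the positive term $3\Delta(\gamma-L/2)/(\gamma-L)$ is added to \eqref{eq:Tzero} and to the second line of \eqref{eq:Tpos}.
\end{remark}

\section{Comparison with the original proof}
\label{sec:comp}

For the unfiltered estimate, \cite{aldana2025} quotes the main theorem of \cite{seeber2023} when $t\ge\tau$. For $t<\tau$, it distinguishes four cases for $\hat T$ and draws on five lemmata of \cite{seeber2023}. Here the two time ranges are the choices $T=\tau$ and $T=t$ in \eqref{eq:allT}. The ingredients of Lemma~\ref{lem:quotient} come from \cite{seeber2023}: they are the bound \eqref{eq:phi}, the inequality $\hat N\le N$, and the estimate \eqref{eq:cauchy}, which condenses what is needed from \cite[Lemmas~5.7--5.9]{seeber2023} into one line.

For the filter, \cite{aldana2025} uses two separate arguments. Convergence is obtained from a growth estimate followed by a Lyapunov inequality. Robustness is obtained by splitting time into three intervals and applying Filippov's continuous-dependence theorem on the middle one, which gives no rate. Both arguments are replaced by \eqref{eq:barrier}. This is possible because \eqref{eq:barrier} bounds $y$ itself. A Lyapunov inequality for $|y-\dot f|$ records only that the error decays at a rate of at least $\gamma-L$, which does not determine the transient. The line $r$ retains the exact slope $-\gamma$, so the upper and lower bounds on $y$ coincide when $N=0$. The uniformity in $f$ and $\eta$ that robustness requires is then automatic.

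\section{Conclusions}
\label{sec:concl}

The main theorem of \cite{aldana2025} was derived, under its original hypotheses, from one inequality for the adaptive difference quotient and one for the filter. The same reasoning gave the explicit robustness estimate \eqref{eq:Qbound}. It also showed that the sample-based differentiator reaches its error bound within the convergence time bound of the continuous-time one.

\appendix

\subsection{Proofs of the auxiliary results}

\begin{proof}[\bf Proof of Lemma~\ref{lem:quotient}]
Put $\eta=u-f$ and let $0<\sigma\le T\le W$. The function $d_f(T)=\int_0^1\dot f(t-\theta T)\,\mathrm d\theta$ is $(L/2)$-Lipschitz in $T$ and tends to $\dot f(t)$ as $T\to0^+$. Hence
\begin{equation}
\label{eq:phi}
|d_u(T)-\dot f(t)|\le\varphi(T):=\frac{LT}{2}+\frac{2N}{T}.
\end{equation}
Next, $q_u(T,\sigma)=\sigma(d_u(T)-d_u(\sigma))$ is linear in $u$. The same Lipschitz property gives $|q_f|\le L\sigma(T-\sigma)/2$, while
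\[
|q_\eta|=\big|\eta(t-\sigma)-(1-\tfrac{\sigma}{T})\eta(t)-\tfrac{\sigma}{T}\eta(t-T)\big|\le2N.
\]
Therefore $\hat N\le N$, and so $\hat T\le2\sqrt{N/L}$.

If $T\le\hat T$, the error is at most $\varphi(\hat T)\le\varphi(T)$, because $\varphi$ decreases on $(0,2\sqrt{N/L}]$.

If $T>\hat T$, then $\hat T<W$ and thus $2\hat N=L\hat T^2/2$. For all positive $\sigma\in[\hat T,T]$, definition \eqref{eq:Nhat} gives
\begin{equation}
\label{eq:cauchy}
|d_u(T)-d_u(\sigma)|\le\frac{L(T-\sigma)}{2}+\frac{2\hat N}{\sigma}\le\frac{LT}{2}.
\end{equation}
When $\hat T=0$, this holds for all $0<\sigma\le T\le W$, so the limit in \eqref{eq:yw} exists by Cauchy's criterion. Setting $\sigma=\hat T$, or letting $\sigma\to0^+$ if $\hat T=0$, gives $|\yw(t)-d_u(T)|\le LT/2$. Together with \eqref{eq:phi}, this proves \eqref{eq:allT}.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:reg}]
Apply \eqref{eq:allT} at time $t-\varepsilon$ with step $T-\varepsilon$, and let $\varepsilon\to0^+$. Both limits in \eqref{eq:ym} then lie within $LT+2N/T$ of $\dot f(t)$, and so does their mean. This covers every $u\in\mathcal U$, with $f=0$ and $N=\sup_{[0,t]}|u|$, so $\ym$ is well defined and finite. To obtain \eqref{eq:steady}, take $T=\tau$, or let $T\to0^+$ if $N=0$.

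For $n\ge2$, the supremum of $\yw$ over $(t-t/n,t)$ is lower semicontinuous in $t>0$, since any given point lies in that interval for an open set of $t$. The upper limit in \eqref{eq:ym} is the pointwise limit of these functions and is therefore Borel measurable. The lower limit is treated by applying this to $-\yw$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:barrier}]
Let $g$ denote the right-hand side of \eqref{eq:barrier}. It is $\gamma$-Lipschitz because $L<\gamma$. On $[t_0,s]$, we have $y(t)\le y(t_0)+\gamma(t-t_0)\le r(t)\le g(t)$. Suppose that $y(b)>g(b)$ for some $b>s$, and let $a\in[s,b)$ be the last time before $b$ with $y(a)\le g(a)$. On $(a,b]$, we have $y>g\ge\ym$ by \eqref{eq:steady}, so $\dot y=-\gamma$ a.e.\ there. Thus $y(b)\le g(a)-\gamma(b-a)\le g(b)$, a contradiction.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
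Item a) holds because $y=0$ before $t_0$ and $|\dot y|\le\gamma$ a.e.\ afterwards.

For the other items, let $f\in\FL^\Ub$, $\eta\in\EN$, $N<\Nmax$, and $y=\Diff(f+\eta)$. Replacing $(f,\eta)$ by $(-f,-\eta)$ leaves $\hat T$ unchanged and reverses the signs of $\yw$, $\ym$, and $y$. It therefore suffices to bound $y$ from above.

\emph{Items b) and c).} The function $\Tc$ is continuous in $N$ and at least $t_0$, because the second line of \eqref{eq:Tpos} increases with $N$ and equals $t_0$ at $N=Lt_0^2/2$. By Lemma~\ref{lem:barrier}, the accuracy claims reduce to
\begin{equation}
\label{eq:goal}
r(t)\le\dot f(t)+2L\tau\quad\text{for }t\ge\Tc(\Ub,N),
\end{equation}
and exactness is their special case $N=0$.

If $t_0>0$ and $\tau\le t_0$, then $r(t_0)=\ym(t_0)\le\dot f(t_0)+2L\tau$ by \eqref{eq:steady}. Since $r-\dot f$ is decreasing, \eqref{eq:goal} follows.

Otherwise, $t_0=0$ or $0<t_0<\tau<\Tmax$, and in both cases $s=\tau$. Put $\rho=R_1$ in the first case and $\rho=2N/t_0$ in the second, so that $\Tc(\Ub,N)=2\tau+(\rho-\gamma t_0)/(\gamma-L)$. For $t\ge t_0$,
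\begin{equation}
\label{eq:init}
y(t_0)\le\dot f(t_0)+Lt_0+\rho\le\dot f(t)+Lt+\rho.
\end{equation}
The first inequality follows from $y(0)=0$ if $t_0=0$, and from Proposition~\ref{prop:reg} at time $t_0$ with $T=t_0$ if $t_0>0$. Substituting \eqref{eq:init} into \eqref{eq:line} gives
\begin{equation}
\label{eq:cross}
r(t)\le\dot f(t)+2L\tau-(\gamma-L)\big(t-\Tc(\Ub,N)\big),
\end{equation}
which proves \eqref{eq:goal}.

\emph{Item d).} Let $t_0>0$ and $\tau\le t_0$. Both $y$ and $\Diff f$ vanish before $t_0$. From $t_0$ on, item c) gives $\Diff f=\dot f$ and $|y-\dot f|\le2L\tau$. Hence $Q_N^{L,\Ub}(0)\le2L\tau$.

Let $t_0=0$. Then $r(t)=2\gamma\tau-\gamma t$, so \eqref{eq:barrier} implies $y(t)\le\max\{\dot f(t),-\gamma t\}+2\gamma\tau$. We also have $y(t)\le\gamma t$. These two bounds and the symmetry give
\[
\big|y(t)-\sat_{\gamma t}(\dot f(t))\big|\le2\gamma\tau\quad\text{for all }t\ge0.
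\]
For $N=0$, this says that $[\Diff f](t)=\sat_{\gamma t}(\dot f(t))$. For general $N<\Nmax$, it therefore says that $Q_N^{L,\Ub}(0)\le2\gamma\tau$. This proves \eqref{eq:Qbound}, and item d) follows by letting $N\to0^+$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sampled}]
Put $\delta=2L\tau+L\Delta/2$, note that $\tau<\Tmax$, and let $t=k\Delta>0$. From $\hat N_k\le\hat N\le N$ we get $\hat T_k\le\sqrt2\,\tau+\Delta$. For every multiple $T$ of $\Delta$ in $[\hat T_k,W]$,
\begin{equation}
\label{eq:allTk}
|\ys{k}-\dot f(t)|\le LT+\frac{2N}{T}=2L\tau+\frac{L(T-\tau)^2}{T}.
\end{equation}
For $T=\hat T_k$, this follows from \eqref{eq:phi}. For $T>\hat T_k$, we have $\hat T_k<W$ and hence $2\hat N_k\le L\hat T_k^2/2$. Then \eqref{eq:cauchy} holds with $\hat N_k$ and $\sigma=\hat T_k$, and adding \eqref{eq:phi} gives \eqref{eq:allTk}.

We claim that
\begin{equation}
\label{eq:steadyk}
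|\ys{k}-\dot f(t)|\le\delta\quad\text{if }t\ge\tau.
\end{equation}
If $\hat T_k\ge\tau$, the error is at most $\varphi(\hat T_k)\le L(\sqrt2\,\tau+\Delta)/2+L\tau\le\delta$. If $\hat T_k<\tau$, then $\tau>\Delta$. The step $T=\Delta\lceil\tau/\Delta\rceil$ then lies in $[\hat T_k,W]$ and satisfies $T\ge2\Delta$ and $0\le T-\tau<\Delta$, so \eqref{eq:allTk} gives the claim.

Define $s$ and $r$ as in Lemma~\ref{lem:barrier}, with $y_{k_0}$ in place of $y(t_0)$, and let $g=\max\{\dot f+\delta,r\}$. For $t_0\le k\Delta\le s$, the increment bound $\gamma\Delta$ gives $y_k\le r(k\Delta)\le g(k\Delta)$. For $k\Delta>s$, \eqref{eq:recursion} and \eqref{eq:steadyk} give by induction
\[
y_k\le\max\{\ys{k},\ y_{k-1}-\gamma\Delta\}\le g(k\Delta),
\]
because $g$ is $\gamma$-Lipschitz.

It remains to check that $r\le\dot f+\delta$ from time $\Tc(\Ub,N)$ on. If $t_0>0$ and $\tau\le t_0$, this holds at $t_0$ by \eqref{eq:steadyk} and persists because $r-\dot f$ decreases. Otherwise, \eqref{eq:init} holds for $y_{k_0}$, either because $y_0=0$ or by \eqref{eq:allTk} with $t=T=t_0$, and so \eqref{eq:cross} applies. Changing the signs of $f$ and $\eta$ gives the lower bound.
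\end{proof}

\end{document}
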